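# Security Games with Reactive Defenses: Adaptive Adversaries and First-Passage Percolation

Claude

*Autonomous unpublished manuscript*

## Abstract

In security games with layered defenses, a defender spreads a budget of delay over stochastic controls, and an attacker pivots between them. Existing solutions freeze the allocation and require a series-parallel attack graph. We let the defender reallocate after every attempt, and solve the resulting stochastic game on all attack graphs, including those with cycles, AND conditions and correlated controls. The minimax expected time to compromise is exactly a mean first-passage percolation time. Attacking uniformly at random is optimal, and an optimal randomized defense needs only one sampled shortest path per step. For discounted payoffs the solution is again exact when attempt durations are memoryless, even with many targets and ongoing remediation. For fixed durations we give tight two-sided bounds. On $n$ chains of depth $m$, reacting lowers the required budget from $\Theta(n)$ to $\Theta(n^{1/m})$.

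## 1 Introduction

Many of the delays that protect a network are set in software. Login throttles, proof-of-work puzzles and traffic inspection can all be adjusted while an intrusion is under way. They also slow down legitimate users, so only a limited amount of delay can be in force at once.

Consider a directory server that can be reached through several services. Once an intruder passes the mail gateway, any delay on that gateway is wasted, and the password check behind it becomes urgent. Moving the whole budget there is also a mistake, since the intruder can pivot to a route that has just become free.

Ling et al. (2026) modeled such pivoting and used Gittins indices to optimize the defense of parallel chains. Tan, Chin, and Ling (2026) extended this to series-parallel graphs, and showed that adding AND conditions makes the attacker's problem weakly NP-hard. In both works only the attacker adapts. Letting the defender adapt as well gives a stochastic game with exponentially many states, to which the index theorem does not apply. We ask: *When both sides adapt, where should the defensive budget be at each moment?*

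The answer has the same form on every attack graph. Imagine a worm that attacks all exposed controls in parallel, with no strategy. Each control should receive the probability that the worm's winning route starts there. Against this defense, every attacker needs exactly as long as the worm, on average.

**Contributions.** We (i) determine the value and optimal policies of both players for the expected time to compromise (Theorem 4), (ii) do the same for discounted damage with memoryless durations, many targets and remediation (Theorem 6), (iii) bound the discounted game with fixed durations, and solve it when the defender knows the outcomes or attempts are arbitrarily divisible (Theorem 7), and (iv) give efficient algorithms for these defenses (Theorems 8 and 9). We also (v) quantify the benefit of depth (Theorem 10) and (vi) bound the cost of unknown probabilities and missed alerts (Theorem 11).

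## 2 Related Work

Our results connect attack-graph games, minimax online learning and random growth models.

**Attack graphs and adaptive defenders.** The closest models are those of Ling et al. (2026) and Tan, Chin, and Ling (2026). We keep their controls and budget, and drop their restrictions on topology, independence and monotone success probabilities. Barth et al. (2010) reallocate a budget between attacks and compete with the best fixed allocation. Nguyen, Alpcan, and Başar (2009) study stochastic security games over an explicit set of network states.

**Random playouts in games.** Abernethy, Warmuth, and Yellin (2008) and Abernethy and Warmuth (2010) solve repeated games against budgeted adversaries by equalizing against a random playout. The equalization argument in Theorem 4 is theirs, and its case of deterministic controls is essentially one of their games. Our games add uncertain and correlated outcomes, discounting, and progress that can be undone. Peres et al. (2007) found a related link between random-turn games and percolation.

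**Percolation and epidemics.** First-passage percolation is due to Hammersley and Welsh (1965), and the contact process to Harris (1974). We use their standard monotone couplings. The probability of lying on a decisive path is the criticality index of project scheduling (Van Slyke 1963). Mean passage times have long been used as security metrics, with the attacker's behavior postulated (Ortalo, Deswarte, and Kaâniche 1999). We show that they are minimax values against strategic attackers.

## 3 Security Games with Reactive Defenses

An *attack system* has a finite set of controls $\mathcal E$ and a target $\phi$. Each control, and the target, has an *exposure condition*. This is an efficiently computable monotone Boolean function of the set $S\subseteq\mathcal E$ of compromised controls. The attacker wins when $\phi$ is exposed, which is not the case initially.

In a *directed attack graph*, controls are edges, and $(u,v)$ is exposed when $S$ contains a path from the source $s$ to $u$. General exposure conditions also cover AND/OR graphs and thresholds.

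Control $e$ allows $q_e\ge1$ attempts. Let $Q=\sum_e q_e$. Let $N_e\in\{1,\dots,q_e,\infty\}$ be the number of the attempt that succeeds, where $\infty$ means lockout. The vector $N$ is hidden and has an arbitrary, publicly known joint law. In Ling et al. (2026) the coordinates are independent, with $\Pr(N_e=k+1\mid N_e>k)=p_e(k)$.

A *state* $x$ records $S$ and the number $k_e$ of attempts made on each control. The initial state is $x_0$. The *frontier* $F(x)$ consists of the exposed controls $e\notin S$ with $k_e<q_e$.

Players learn about $N$ only through outcomes. So after any history leading to $x$, the posterior of $N$ is its law conditioned on $N_e=k_e$ for $e\in S$ and $N_e>k_e$ otherwise. For a function $f$ on states, $P_ef(x)$ denotes its expected value after one attempt on $e\in F(x)$.

### 3.1 Attacker Policies

At each timestep the attacker attempts some $e\in F(x)$, chosen using the whole history and private randomness. The attempt takes time $\ell(e)$, the current *length* of $e$. The run ends when $\phi$ is exposed, at time $t^\odot$, or when the frontier is empty before that, in which case $t^\odot=\infty$.

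Whether the attack succeeds depends only on $N$. Indeed, attempting controls until the frontier is empty always produces the smallest set that contains every control it exposes with $N_e<\infty$. We call $N$ *winnable* if this set exposes $\phi$.

We consider two zero-sum objectives:

- **Discounted payoff.** The attacker maximizes $\mathbb E\exp(-\lambda t^\odot)$, where $\lambda>0$.
- **Expected time.** The attacker minimizes $\mathbb E[t^\odot\mid N\text{ winnable}]$. This is the quantity that governs the discounted payoff as $\lambda\to0$.

For expected time, we replace the law of $N$ by its conditional law and write simply $\mathbb E t^\odot$.

**Remark 1.** Besides these *fixed* durations, we consider *memoryless* durations, which are exponential with mean $\ell(e)$ and independent of $N$. Hash puzzles behave this way. The distinction does not affect expected time.

### 3.2 Defender Policies

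Before each attempt, the defender chooses $\ell$ from the simplex $\{\ell\ge0:\sum_e\ell(e)=1\}$, using the whole history and private randomness. A *static* defender keeps the same $\ell$ throughout. Scaling the budget to $B$ is equivalent to replacing $\lambda$ by $\lambda B$.

**Remark 2.** We call an attacker policy optimal if it secures the value without seeing the current $\ell$. We call a defender policy optimal if it secures the value even when the attacker sees $\ell$. Our values therefore do not depend on the order of moves.

**Example 1 (Reallocation).** Take two chains, with one and two controls, where every attempt succeeds. A static defender can force time $1/2$. A reactive defender places $3/4$ on the short chain and $1/4$ on the first control of the long one. If that control falls, it splits the budget equally between the two that remain. Every attack now takes time $3/4$.

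## 4 Computing Optimal Policies

We state the results and their main ideas here. Complete proofs are in the appendix.

### 4.1 Worms and First-Passage Times

The *worm* is the continuous-time Markov chain in which each frontier control is attempted at rate $1$. It serves as a reference process. Let $\tau$ be the time at which it exposes $\phi$. We write $\mathbb E_x$ and $\Pr_x$ for the worm started at $x$, with $N$ drawn from the posterior, and omit the subscript at $x_0$.

Equivalently, each $e\notin S$ falls $Y_e$ time units after it is exposed, where controls already exposed count from time $0$. Given $N$, the *passage times* $Y_e$ are independent, and $Y_e$ is a sum of $N_e-k_e$ standard exponentials (infinite if $N_e=\infty$). On a directed attack graph, $\tau$ is the shortest-path distance from $s$ to $\phi$, with $Y_e=0$ for $e\in S$.

If $0<\tau<\infty$, take the control whose fall exposed $\phi$, then the control whose fall exposed that one, and so on. This trace ends at a control of $F(x)$, which we call *critical*. On a directed attack graph, it is the first uncompromised edge of the shortest path. Define

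$$T(x)=\mathbb E_x\tau,\qquad \ell^0_x(e)=\Pr\nolimits_x(e\text{ is critical}),$$

$$\Phi_\lambda(x)=\mathbb E_x\exp(-\lambda\tau),\qquad \ell^\lambda_x(e)=\frac{\mathbb E_x[\exp(-\lambda\tau);\ e\text{ is critical}]}{\Phi_\lambda(x)}.$$

At nonterminal states, both allocations are probability vectors on $F(x)$. If $\Phi_\lambda(x)=0$, let $\ell^\lambda_x$ be any such vector. We abbreviate $\Phi_\lambda(x_0)$ to $\Phi_\lambda$.

**Lemma 3.** *For every nonterminal state $x$ and every $e\in F(x)$,*

$$T(x)-P_eT(x)=\ell^0_x(e),\qquad P_e\Phi_\lambda(x)=\big(1+\lambda\ell^\lambda_x(e)\big)\Phi_\lambda(x).$$

Thus the time that a free attempt saves the worm is a probability. Over the whole frontier, these savings add up to exactly the defender's budget.

### 4.2 Optimal Policies via First-Passage Percolation

The *uniform attacker* picks a uniformly random frontier control at every timestep.

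**Theorem 4.** *For every attack system and every law of $N$, the expected-time game has value $\mathbb E\tau$. Moreover:*

1. *The uniform attacker achieves $\mathbb Et^\odot\le\mathbb E\tau$ against every defender, even one who knows $N$.*
2. *Against the defense $\ell^0$, every attacker policy has $\mathbb Et^\odot=\mathbb E\tau$.*
3. *Every optimal defender policy almost surely plays $\ell^0_x$ at every timestep.*

The defender charges each attempt exactly what it is worth to the attacker, so the attacker gains nothing from planning. The Gittins policy, greedy heuristics and random play all perform equally well against $\ell^0$. Conversely, the uniform attacker needs to know neither the success probabilities nor anything beyond the frontier.

**Remark 5.** For a priced budget $\sum_e w_e\ell(e)\le1$ with $w>0$, let the worm attempt $e$ at rate $w_e$. Conditioning on its first step gives $\sum_{e\in F(x)} w_e(T-P_eT)(x)=1$. The same proof then gives value $\mathbb E\tau$, with lengths $T-P_eT$ and attack probabilities proportional to $w_e$.

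### 4.3 Discounting, Multiple Targets and Remediation

A persistent attacker does not stop at one target, and compromised machines are periodically restored. To model this, partition $\mathcal E$ into groups, with $N$ independent across groups. Group $j$ is *reset* at the times of an independent Poisson process of rate $\delta_j\ge0$. Its controls then become uncompromised, their counts return to zero, and their part of $N$ is redrawn.

In the *persistent game*, durations are memoryless and play never ends. Both players choose again after each attempt or reset. A reset cancels the attempt in progress, and the attacker may also wait for the next reset. The attacker's payoff is

$$\mathbb E\int_0^\infty \exp(-\lambda t)\,g(S_t)\,dt,\tag{1}$$

where the damage rate $g\ge0$ is any nondecreasing set function. Let $W(x)$ be the value of (1) for the worm started at $x$ and subject to the same resets. Put $c=\lambda+\sum_j\delta_j$.

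**Theorem 6.** *The persistent game has value $W(x_0)$. The gains $P_eW(x)-W(x)$ are nonnegative, and it is optimal to choose lengths $\ell^*_x$ on $F(x)$ proportional to them (arbitrarily, if all vanish). It is optimal to attack $e\in F(x)$ with probability proportional to $1+c\,\ell^*_x(e)$.*

*In particular, with memoryless durations the discounted game has value $\Phi_\lambda$ for every law of $N$, and $\ell^\lambda$ is an optimal defense.*

Bounds on the damage of an epidemic therefore become guarantees against every strategic attacker.

**Example 2 (Containment).** Let each group consist of the edges into one host, reset at rate $\delta$. A host is *held* if one of these edges is compromised. An edge is exposed if its tail is held or is $s$. When all attempts succeed, the worm is the contact process with a permanent source.

More generally, suppose that the success probabilities on the edges out of any vertex always sum to at most $a<\delta$. The worm's expected number $z(t)$ of held hosts satisfies $z'\le a(1+z)-\delta z$, so $z\le a/(\delta-a)$. By Theorem 6, the defender can keep the discounted average number of held hosts at or below this bound, whatever the size of the network.

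### 4.4 Discounting with Fixed Durations

We now return to the exact payoff of Ling et al. (2026). We also consider dividing each attempt into $r$ *slices*, each taking time $\ell(e)/r$, with both players choosing before every slice. Slicing does not change the static game, since the attacker loses nothing by postponing the slices of an attempt until it completes that attempt.

Let $d_N$ be the value of $\tau$ when the passage times are $Y=N$. On a directed attack graph, it is the least number of attempts along any path to $\phi$.

**Theorem 7.** *Consider the discounted game with fixed durations on any attack system.*

1. *The defense $\ell^\lambda$ holds every attacker to at most $\Phi_\lambda$. The uniform attacker secures at least $\Phi_{\exp(\lambda)-1}$, and at least $\Phi_{\lambda/\varepsilon}-\varepsilon$ for every $\varepsilon\in(0,1)$.*
2. *If the defender knows $N$, the value is exactly $\mathbb E\exp(-\lambda\,\mathbb E[\tau\mid N])$, and the uniform attacker is optimal.*
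3. *With $r\ge\lambda$ slices, the policies of part 1, applied to slices, have guarantees within $\lambda/r$ of each other. As $r\to\infty$, both guarantees converge to $\mathbb E\exp(-\lambda d_N)$.*

By part 1, our defense with budget $(\exp(\lambda)-1)/\lambda$ does at least as well as any defense with budget $1$. With budget $1/\varepsilon$ it comes within $\varepsilon$ of doing so, for every $\lambda$.

Both ends of the interval $[\Phi_{\exp(\lambda)-1},\Phi_\lambda]$ are tight. One control with $N=1$ has a standard exponential $\tau$ and value $\exp(-\lambda)$, the lower end. Now take $n$ parallel controls with $p_e(k)=1/n$ and $q_e=n^2$. As $n\to\infty$, $\tau$ is again standard exponential. But until a lockout, the uniform attacker's expected discount factor per attempt is at least $\exp(-\lambda/n)$. Its guarantee therefore tends to $1/(1+\lambda)$, the upper end.

### 4.5 Efficiently Computing the Defense

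Algorithm 1 needs only samples from the posterior of $N$. For independent controls, this is a product distribution. For expected time, conditioning it on winnability by rejection takes $1/\Pr(\text{winnable}\mid x)$ draws on average.

> **Algorithm 1: Lengths at state $x$** (use $\lambda=0$ for expected time)
>
> 1. Set $a\leftarrow0\in\mathbb R^{\mathcal E}$.
> 2. Repeat $K$ times:
>    - Draw $N$ from the posterior, and draw passage times $Y$.
>    - Compute $\tau$. {Dijkstra's algorithm, or event simulation}
>    - If $\tau<\infty$, find the critical control $e$ and add $\exp(-\lambda\tau)/K$ to $a_e$.
> 3. Return $a/\|a\|_1$, or any allocation if $a=0$.

**Theorem 8.** *Suppose the defender runs Algorithm 1 afresh at every timestep.*

1. *For expected time, $K=1$ secures exactly $\mathbb E\tau$ against every attacker who sees only past lengths. Against attackers who also see the current lengths, $K$ samples secure at least $\mathbb E\tau-Q/\sqrt K$.*
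2. *For either kind of duration, the discounted payoff is at most $\Phi_\lambda+2\lambda Q\sqrt{|\mathcal E|/K}$.*

With $K=1$, the defender imagines one future and puts the entire budget on its critical control. This is posterior sampling in the sense of Thompson (1933), and here it attains the minimax value exactly.

In deep networks $\Phi_\lambda$ can be exponentially small, so a relative guarantee is preferable.

**Theorem 9.** *On acyclic directed attack graphs with independent controls and rational data, a randomized defender can hold the discounted payoff to $(1+\varepsilon)\Phi_\lambda$, for either kind of duration. Its running time is polynomial in the input length, $Q$ and $1/\varepsilon$.*

## 5 Analytical Evaluation

**The value of depth.** Consider $n$ identical parallel chains of $m$ independent controls, each with $p_e(0)>0$. Use the discounted payoff with fixed durations, as in Ling et al. (2026).

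**Theorem 10.** *Fix the chain, $\lambda>0$ and $v\in(0,1)$. As $n\to\infty$, the budget needed to hold the attacker to payoff $v$ is $\Theta(n)$ for a static defender and $\Theta(n^{1/m})$ for a reactive defender.*

Extra layers change only the constant for a static defender. For a reactive defender they change the exponent.

**Exploitability of index attackers.** Suppose all attempts on these chains succeed, and the attacker always follows the Gittins policy for the current lengths. It then attacks the chain with the least remaining length. The defender can offer length $(1-\varepsilon)/n$ on a least advanced chain and split the rest equally among the other frontier controls. The attacker advances breadth-first and spends more than $(1-\varepsilon)(m-1)$. The uniform attacker needs only $O(n^{-1/m})$ in expectation (Appendix F).

**Robustness to model misspecification.** Suppose the defender knows only $\mathcal E$ and $Q$. Each attempt independently raises an alert with probability $\rho>0$. An alert names the control but not the outcome, and the defender sees nothing else. The fixed-share rule of Herbster and Warmuth (1998) gives the following guarantee.

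**Theorem 11.** *Consider a directed attack graph whose simple $s$–$\phi$ paths have at most $D$ edges, and let $\eta\in(0,1]$. Such a defender can ensure, for every winnable $N$ and even if the attacker knows $N$, that*

$$\mathbb E[t^\odot\mid N]\ \ge\ (1-\eta)\,d_N-\frac{5D\ln(Q+1)}{\eta\rho}.$$

Here $d_N\ge\mathbb E[\tau\mid N]$, since $\tau$ is at most the passage time of a path attaining $d_N$. So nearly the full value survives when attacks require many attempts per layer.

## 6 Conclusion

A reactive defender with one unit of delay holds a strategic attacker to the performance of a worm, and for expected time or memoryless durations no defender can do better. This yields explicit equilibria on all attack systems. The discounted game with fixed, indivisible attempts and an uninformed defender is bounded here but not solved exactly. Its exact solution, and exact solutions under partial observation, are left for future work.

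## Appendix

### A Proof of Lemma 3

View $\tau$ as a function of the passage times. By monotonicity of the exposure conditions, and induction on the order in which controls fall, it is nondecreasing.

Raising one finite $Y_e$ by $z$ raises $\tau$ by at most $z$. Controls that fell before $e$ are not delayed, so $e$ is delayed by at most $z$, and by induction so is every later control. Thus $\tau$ is $1$-Lipschitz in each finite coordinate.

Fix a winnable $N$ consistent with $x$. The fall time of a control outside $S$ is the sum of the passage times along its trace. Different controls have different traces, so almost surely all finite fall times are distinct. A small perturbation of $Y$ then preserves their order and all traces. The trace from $\phi$ meets $F(x)$ only in the critical control. Hence, almost surely,

$$\partial\tau/\partial Y_e=\mathbf 1\{e\text{ is critical}\}\qquad(e\in F(x)).$$

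Let $u(t)=t$ or $u(t)=\exp(-\lambda t)$, and suppose $N_e<\infty$. An attempt on $e$ deletes one exponential summand $\xi$ from $Y_e$. Fix all other summands, and write $u(\tau)=h(\xi)$. Since $h$ is Lipschitz,

$$\mathbb Eh(\xi)-h(0)=\int_0^\infty h'(z)\exp(-z)\,dz=\mathbb Eh'(\xi).$$

So, given $N$, the expectation of $u(\tau)$ before the attempt, minus that after it, is

$$\mathbb E[u'(\tau);\ e\text{ is critical}\mid N].$$

If $N_e=\infty$, the attempt changes no passage time and $e$ is never critical, so this remains true. Unwinnable $N$ contribute zero to the discounted quantities and are excluded for expected time.

Now average over the posterior at $x$. By the tower property, the expectation after the attempt becomes $P_eT(x)$ or $P_e\Phi_\lambda(x)$. This gives both identities. ∎

### B Proof of Theorem 4

At timestep $\zeta$, let the state be $x_{\zeta-1}$, the lengths $\ell_\zeta$, and the attempted control $e_\zeta$. Condition on the history and on both choices. By Lemma 3, the expected decrease of $T$ is $\ell^0_{x_{\zeta-1}}(e_\zeta)$. There are at most $Q$ timesteps, and $T=0$ at the end. So for all policies,

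$$\mathbb Et^\odot=\mathbb E\tau+\mathbb E\sum_\zeta\Big(\ell_\zeta(e_\zeta)-\ell^0_{x_{\zeta-1}}(e_\zeta)\Big).\tag{2}$$

Part 2 is immediate.

For the uniform attacker, condition on the history and on $\ell_\zeta$. The summand has nonpositive mean, because $\ell_\zeta$ has mass at most $1$ on the frontier while $\ell^0$ has mass exactly $1$. If the defender knows $N$, apply this argument to each point mass $N$ and average. This proves part 1.

For part 3, suppose the defender departs from $\ell^0$ with positive probability against some attacker. Whenever $\ell\ne\ell^0_x$, some $e\in F(x)$ has $\ell(e)<\ell^0_x(e)$. Modify that attacker to choose such an $e$ at these timesteps. Every summand in (2) is then nonpositive, and with positive probability one is negative. So the defender is not optimal. ∎

### C Proof of Theorem 6

**The gains are nonnegative.** Draw $N$ from the posterior at $x$. Run one worm from $x$, and another from the state after an attempt on $e$. Give them the same resets, the same redraws, and the same rate-one Poisson clock for each control. When a clock rings, a worm attempts that control if it is on its frontier.

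We claim that their counts always satisfy $k\le k'$, and hence $S\subseteq S'$. Resets preserve this. A ring at $f$ could violate it only if $k_f=k'_f$ and only the first worm attempts $f$. But then $f$ is exposed for the second worm by monotonicity, and equal counts mean that it is neither compromised nor locked out. So both worms attempt it.

Since $g$ is nondecreasing, $\Delta_e:=P_eW(x)-W(x)\ge0$. Let $\Delta=\sum_{e\in F(x)}\Delta_e$.

**One step of the game.** Let $x^j$ be the state after resetting group $j$. Conditioning on the worm's first transition gives

$$g(S)+\sum_j\delta_jW(x^j)=cW(x)-\Delta.$$

Suppose the attacker attempts $e$, with $\ell(e)>0$. The attempt finishes at rate $1/\ell(e)$ and races the resets. The expected discounted damage until the next decision, plus the discounted value of $W$ at that decision, is

$$\frac{g(S)+\sum_j\delta_jW(x^j)+P_eW(x)/\ell(e)}{c+1/\ell(e)}
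=W(x)+\frac{\Delta_e-\ell(e)\Delta}{1+c\,\ell(e)}.\tag{3}$$

The right side is also correct when $\ell(e)=0$. Waiting gives $W(x)-\Delta/c$, which equals $W(x)$ if the frontier is empty.

Under $\ell^*$, the last term of (3) vanishes for every $e$, so no action yields more than $W(x)$.

Now fix any $\ell$. If $\Delta=0$, that term again vanishes. Otherwise put $a_e=1+c\ell^*_x(e)$ and $b_e=1+c\ell(e)$, so that it equals $(\Delta/c)(a_e/b_e-1)$. Since $a^2/b\ge2a-b$,

$$\sum_{e\in F(x)}a_e\Big(\frac{a_e}{b_e}-1\Big)\ \ge\sum_{e\in F(x)}(a_e-b_e)\ \ge\ 0.$$

So the stated attacker obtains at least $W(x)$ in expectation.

**The whole game.** Let $t_i$ be the decision times and $x_i$ the corresponding states. The bounded process

$$\int_0^{t_i}\exp(-\lambda t)g(S_t)\,dt+\exp(-\lambda t_i)W(x_i)$$

is a supermartingale under the stated defender, and a submartingale under the stated attacker. At most $Q$ attempts occur between resets, so $t_i\to\infty$, where $t_i=\infty$ if no further event occurs. Bounded convergence gives both guarantees.

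For the last assertion, take one group and no resets. Let $g=\lambda$ when $\phi$ is exposed, and $g=0$ otherwise. Then (1) is $\mathbb E\exp(-\lambda t^\odot)$ and $W=\Phi_\lambda$. By Lemma 3, $\ell^*=\ell^\lambda$. ∎

### D Proof of Theorem 7

**Part 1.** Lemma 3 and $\exp(-z)\le1/(1+z)$ give

$$\exp(-\lambda\ell^\lambda_x(e))\,P_e\Phi_\lambda(x)\le\Phi_\lambda(x).$$

So, with $t$ the elapsed time, $\exp(-\lambda t)\Phi_\lambda(x)$ is a supermartingale under $\ell^\lambda$. Its final value is the payoff.

For the attacker, fix $\mu>0$ and a nonterminal $x$ with $\Phi_\mu(x)>0$. Put $R_e=P_e\Phi_\mu(x)/\Phi_\mu(x)$. By Lemma 3, $R_e\ge1$ and $\sum_{e\in F(x)}(R_e-1)=\mu$. For any $\ell$, the AM–GM inequality gives

$$\frac1{|F(x)|}\sum_{e\in F(x)}\exp(-\lambda\ell(e))R_e\ \ge\ \Big(\exp(-\lambda)\prod_{e\in F(x)}R_e\Big)^{1/|F(x)|}.\tag{4}$$

Take $\mu=\exp(\lambda)-1$. Then $\prod R_e\ge1+\mu=\exp(\lambda)$, so (4) is at least $1$. Thus $\exp(-\lambda t)\Phi_\mu(x)$ is a submartingale under the uniform attacker. At states with $\Phi_\mu(x)=0$, the required inequality is trivial.

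Next take $\mu=\lambda/\varepsilon$. While $\Phi_\mu(x)\ge\varepsilon$, we have $R_e\le1/\varepsilon$, and so $\ln R_e\ge(R_e-1)/R_e\ge\varepsilon(R_e-1)$. Again (4) is at least $1$. Stop the process when $\Phi_\mu(x)<\varepsilon$ or the run ends. The stopped value is at most the payoff plus $\varepsilon$.

**Part 2.** For each winnable $N$, the defender plays $\ell^0$ for the point mass $N$. Transitions are now deterministic, so Lemma 3 telescopes to $t^\odot=\mathbb E[\tau\mid N]$ on every run. Conversely, the uniform attacker has $\mathbb E[t^\odot\mid N]\le\mathbb E[\tau\mid N]$ by Theorem 4. Jensen's inequality gives the matching payoff. Unwinnable $N$ contribute zero.

**Part 3.** The sliced game is the original game with counts $rN$, limits $rq_e$ and discount rate $\lambda/r$. Let $\tau_r$ be its first-passage time divided by $r$. Part 1 gives the guarantees $\mathbb E\exp(-\lambda\tau_r)$ and $\mathbb E\exp(-\kappa\lambda\tau_r)$, where

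$$\kappa=\frac{\exp(\lambda/r)-1}{\lambda/r}\le1+\frac\lambda r.$$

Their difference is at most $\kappa-1$, because $\exp(-z)-\exp(-\kappa z)\le(\kappa-1)z\exp(-z)$. By the law of large numbers, the passage times divided by $r$ converge to $N$. The first-passage time is homogeneous, and continuous in the finite coordinates, so $\tau_r\to d_N$. Bounded convergence completes the proof. ∎

### E Proofs of Theorems 8 and 9

**Theorem 8.** For expected time, the output $\ell$ has mean $\ell^0_x$. If the attacker does not see it, it is conditionally independent of the attacker's choice, so every summand in (2) has mean zero. In any case,

$$\mathbb E\|\ell-\ell^0_x\|_\infty\le\big(\mathbb E\|\ell-\ell^0_x\|_2^2\big)^{1/2}\le K^{-1/2}.$$

Summing over at most $Q$ timesteps proves part 1.

For part 2, the vector $a$ has mean $\bar a=\Phi_\lambda(x)\ell^\lambda_x$, and $\mathbb E\|a-\bar a\|_1\le\sqrt{|\mathcal E|/K}$. The triangle inequality gives $\Phi_\lambda(x)\|\ell-\ell^\lambda_x\|_1\le2\|a-\bar a\|_1$, including when $a=0$.

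For either kind of duration, the expected discount factor of an attempt is at most $1/(1+\lambda\ell(e))$. By Lemma 3,

$$\frac{P_e\Phi_\lambda(x)}{1+\lambda\ell(e)}\le\Phi_\lambda(x)+\lambda\Phi_\lambda(x)\,|\ell(e)-\ell^\lambda_x(e)|\le\Phi_\lambda(x)+2\lambda\|a-\bar a\|_1 .$$

Summing the expected errors over the timesteps proves the claim. ∎

**Theorem 9.** We use the following result of Arenas et al. (2021). The number of words of length $h$ accepted by a nondeterministic finite automaton can be estimated within a factor $1\pm\gamma$, with probability $1-\sigma$. The time is polynomial in the size of the automaton, $h$, $1/\gamma$ and $\log(1/\sigma)$. Our reduction adapts the one for network reliability by Amarilli, van Bremen, and Meel (2024).

*Estimating $\Phi_\lambda(x)$.* Whether $\Phi_\lambda(x)=0$ is a reachability question. If it is positive, considering a single path gives

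$$\Phi_\lambda(x)\ge p_{\min}^{|\mathcal E|}(1+\lambda)^{-Q}=:\exp(-L),$$

where $p_{\min}$ is the least positive $p_e(k)$. The number $L$ is polynomially bounded.

Let $\theta=\gamma/|\mathcal E|$ and $J=\lceil(L+\ln(1/\gamma))/\theta\rceil$. Let $\hat d$ be the $s$–$\phi$ distance for the independent integer weights $\lceil\lambda Y_e/\theta\rceil$. Then $\lambda\tau\le\theta\hat d\le\lambda\tau+\gamma$. Consequently

$$\sum_{j=0}^J\big(\exp(-\theta j)-\exp(-\theta(j+1))\big)\Pr(\hat d\le j)=\mathbb E\big(\exp(-\theta\hat d)-\exp(-\theta(J+1))\big)^+$$

lies between $(1-2\gamma)\Phi_\lambda(x)$ and $\Phi_\lambda(x)$. Weights above $J$ may be treated as infinite.

Each $Y_e$ is an explicit mixture of Erlang laws and atoms at $0$ and $\infty$. So we can generate each weight by comparing a block of polynomially many fair bits with $J+1$ precomputed thresholds. With enough bits, the total variation error over all edges is at most $\gamma\exp(-L)$.

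Order the blocks by a topological order of the edges' tails, so that the edges of every path appear in order. For each $j$, build an automaton that stores its position in the word, a current vertex (initially $s$), and a running total of at most $j$. It may skip any block. At an edge leaving the current vertex, it may instead guess an integer $i$ and verify, by one bitwise comparison, that the weight is at most $i$. It then adds $i$ to the total and moves to the edge's head. It accepts if it ends at $\phi$.

This automaton has polynomial size and accepts exactly the words with $\hat d\le j$. The sum above has positive coefficients totaling at most $1$. So approximate counting estimates $\Phi_\lambda(x)$ within a factor $1\pm O(\gamma)$.

*The defense.* Assume $\varepsilon\le1$. Estimate $\Phi_\lambda$ at $x$ and at its at most $2|\mathcal E|$ successors. For $R_e=P_e\Phi_\lambda(x)/\Phi_\lambda(x)$, this yields estimates with

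$$\big(1-\varepsilon/(4Q)\big)R_e\le\hat R_e\le R_e\qquad(e\in F(x)),$$

except with probability at most $\varepsilon\exp(-L)/(2Q)$.

Set $\ell(e)=(\hat R_e-1)^+/\lambda$. When the estimates are accurate, this is at most $\ell^\lambda_x(e)$, and we distribute the unused budget arbitrarily. If the lengths are infeasible, or if $\Phi_\lambda(x)=0$, we play any allocation.

With accurate estimates, $1+\lambda\ell(e)\ge\hat R_e$. So each timestep multiplies the expectation of $\exp(-\lambda t)\Phi_\lambda(x)$ by at most $(1-\varepsilon/(4Q))^{-1}$. Over $Q$ timesteps this gives at most $(1+\varepsilon/2)\Phi_\lambda$. Inaccurate estimates add at most $\varepsilon\exp(-L)/2\le\varepsilon\Phi_\lambda/2$. If $\Phi_\lambda=0$, the payoff is zero under every defense. ∎

### F Proofs of Theorems 10 and 11

**Theorem 10.** *Static defender.* Placing $B/n$ on the first control of each chain holds the payoff to $\exp(-\lambda B/n)$, so $B=O(n)$ suffices.

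Conversely, at least $n/2$ chains have total length at most $2B/n$. Let $\beta>0$ be the probability that every control of a chain falls at its first attempt. Choose a constant $h$ with $1-(1-\beta)^h>v$. The attacker tries $h$ of these chains, leaving each at its first failure. This yields at least $(1-(1-\beta)^h)\exp(-2h\lambda B/n)$, so $B=\Omega(n)$ is necessary.

*Reactive defender.* The passage time of each chain dominates a sum $G$ of $m$ standard exponentials. Hence $\Phi_{\lambda B}\le n(1+\lambda B)^{-m}$. By Theorem 7, $B=(n/v)^{1/m}/\lambda$ suffices.

Conversely, $\Pr(G\le t)\ge t^m/(3\,m!)$ for $t\le1$. So the minimum of $h$ independent copies of $G$ has mean at most

$$\int_0^1\exp\big(-ht^m/(3\,m!)\big)\,dt+m\Pr(G>1)^{h-1}=O(h^{-1/m}).$$

Except with probability $\exp(-\Omega(n))$, at least $\beta n/2$ chains have $N_e=1$ throughout. For every winnable $N$, the mean $\mathbb E[\tau\mid N]$ is at most the number of attempts that one chain allows, which is a constant. Therefore $\Pr(\text{winnable})\to1$ and $\mathbb E[\tau\mid\text{winnable}]=O(n^{-1/m})$.

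By Theorem 4 and Jensen's inequality, the uniform attacker secures $(1-o(1))\exp(-O(\lambda Bn^{-1/m}))$. So $B=\Omega(n^{1/m})$ is necessary. ∎

**Theorem 11.** Fix $N$ and let $\alpha=1/(Q+1)$. The defender starts with uniform lengths. After an alert at $e$, it multiplies $\ell(e)$ by $1+\eta$, renormalizes, and mixes the result with the uniform allocation, giving the latter weight $\alpha$. All lengths stay in $[\alpha/|\mathcal E|,1]$. Let $H$ be the total length of the attempts that raise alerts. Then $\mathbb EH=\rho\,\mathbb Et^\odot$.

At the end of a run, trace back from $\phi$ along the edges that first reached each vertex. This gives a simple path on which each control was attempted only after its predecessor fell. Let $A$ be the number of alerts on this path. Follow, through the run, the length of the path's first uncompromised control:

- It starts at no less than $\alpha/|\mathcal E|$. Each of the at most $D-1$ changes of control multiplies it by at least $\alpha/|\mathcal E|$.
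- An alert at $e$ multiplies it by at least $(1-\alpha)\exp(-\eta\ell(e))$, and by a further $1+\eta$ if $e$ is the control being followed.

This length never exceeds $1$, and $(1-\alpha)^Q\ge\exp(-1)$. Taking logarithms,

$$A\ln(1+\eta)\le\eta H+D\ln(|\mathcal E|/\alpha)+1.\tag{5}$$

Now draw the alert indicators of all possible attempts in advance. For a fixed path $\pi$ with finite $N_e$ throughout, the number $A_\pi$ of alerts raised in completing it is binomial, with at least $d_N$ trials. So $\mathbb E\exp(-\eta A_\pi)\le\exp(-\rho d_N(\eta-\eta^2/2))$. There are at most $|\mathcal E|^D$ such paths. By Jensen's inequality,

$$\mathbb EA\ \ge\ \mathbb E\min_\pi A_\pi\ \ge\ -\frac1\eta\ln\sum_\pi\mathbb E\exp(-\eta A_\pi)\ \ge\ (1-\eta/2)\rho d_N-\frac{D\ln|\mathcal E|}{\eta}.$$

Substitute this into (5), and use $\ln(1+\eta)\ge\eta(1-\eta/2)$ and $|\mathcal E|\le Q$. We obtain $\mathbb EH\ge(1-\eta)\rho d_N-5D\ln(Q+1)/\eta$. Dividing by $\rho$ completes the proof. ∎
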